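# What Dropout Averaging Adds to a Hypothesis Space: A Dichotomy for ρ-Ensembles of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversified neural averaging (DNA) uses a ρ-ensemble to enlarge a misspecified hypothesis space. However, the classifiers that it explicitly diversifies differ only by a dropout mask in front of one linear layer. This paper asks whether such an ensemble enlarges the hypothesis space at all. We remove every hidden nonlinearity and prove a dichotomy over all sub-Gaussian noise laws. If the noise is Gaussian, or if it is symmetric and there are two classes, there is a domain on which no ensemble of any width does appreciably better than chance. In every other case the ensemble is a universal classifier, although each of its members is linear. For Bernoulli dropout the enlargement is efficient: $8s+2$ units simulate any circuit of $s$ NAND gates, and polynomial width with inverse-exponential margin gives exactly PP/poly. The pruned Jensen-Shannon (PJS) risk behaves in the opposite way. Shutting dropout down increases it by at most a constant factor, whatever the backbone, the weights and the domain, and we give the optimal constant.

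## 1. Introduction

A classifier trained on a source domain can succeed on a target domain only if the hypothesis space contains a classifier that suits both. Chu et al. (2022) argue that this may fail in domain generalization (DG), and they enlarge the space by averaging classifiers. Their DNA method draws Gibbs classifiers by applying dropout before the last layer and rewards the variance of their square-root PJS losses. At test time it shuts dropout down.

It is not clear that this family enlarges anything. Its members share all their weights, and their mixing law is a fixed product measure. Their normalized geometric mean is just the network with dropout shut down (Hinton et al., 2012). The ρ-ensemble is the arithmetic mean, and the two means are usually treated as interchangeable. We therefore ask:

> *Which classifiers are obtained by averaging one linear softmax classifier over its dropout masks, and how much PJS risk can the averaging save?*

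The answer separates the Bernoulli and Gaussian variational families, which Chu et al. compare in an ablation. The contributions are as follows.

1. We determine the noise laws for which dropout averaging alone is universal. With two classes they are the asymmetric laws. With three or more classes they are the non-Gaussian laws. Bernoulli dropout is thus universal except for two classes at rate $1/2$, and Gaussian dropout never is.
2. We determine the computational power of Bernoulli ensembles of polynomial width.
3. We bound the PJS risk of the shut-down network by the risk of the ρ-ensemble, and by the DNA objective, with optimal constants. At rate $1/2$, the diversified bound of Chu et al. passes to the shut-down network at the price of a factor $2$ on its source term.

## 2. Related Work

The closest results are universal approximation theorems for dropout networks. Foong et al. (2020) show that ReLU networks with two hidden layers can match any continuous predictive mean and variance, under dropout and under factorized Gaussian weights. Manita et al. (2022) allow general filters and activations, provided that the underlying deterministic networks can approximate the target. Yao (2026) gives Sobolev rates for ReLU dropout networks. These results show that universality survives noise. In our setting the noiseless classifier is linear, so universality has to come from the noise, and we give a necessary and sufficient condition for this to happen. Mixtures of logistic units with freely chosen members are universal classifiers by Cybenko (1989), but dropout does not offer that freedom.

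A second line of work studies the error of shutting dropout down. Baldi & Sadowski (2014) compare the arithmetic and geometric means, and Warde-Farley et al. (2014) compare them experimentally. Ma et al. (2017) give additive bounds that depend on operator norms and activation variances. Our bounds concern dropout before the last layer. They are multiplicative and involve no norms.

Computing the tail of a weighted Bernoulli sum is #P-hard (Kleinberg et al., 2000), as is computing the expectation of a logistic regression under a product law (Van den Broeck et al., 2022). Our result identifies the functions that the ensemble's *decision* computes.

The proofs use several classical ideas. Lemma A.1 is an elementary relative of the theorem of Marcinkiewicz (1939). Algorithm 1 uses real solutions of the Prouhet–Tarry–Escott problem (Borwein & Ingalls, 1994). Packing many equations into one subset-sum equation follows Karp (1972).

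## 3. Theory

We first fix the model, and then study the 0-1 risk, the required width and the PJS risk. All proofs are in Appendix A.

**Problem Formulation.** Inputs lie in $\mathbb R^n$ and labels in $\{1,\dots,C\}$, with $C\ge2$. A *noise law* is the law of a non-constant real random variable $\xi$ with mean $1$ such that $\log\mathbb E e^{t(\xi-1)}\le At^2$ for some $A$ and all real $t$. Gaussian dropout takes $\xi$ normal. Bernoulli dropout at rate $q=1-p\in(0,1)$ takes $\xi=B/p$ with $B\sim\mathrm{Bernoulli}(p)$.

A *linear head* of width $d$ consists of vectors $b,w_1,\dots,w_d\in\mathbb R^C$ and affine hidden units $l_1,\dots,l_d:\mathbb R^n\to\mathbb R$. Its logits are

$$z(x,\boldsymbol\xi)=b+\sum_{i=1}^d\xi_i\,l_i(x)\,w_i, \tag{1}$$

where the $\xi_i$ are independent copies of $\xi$. Let $\sigma$ be the softmax. The *Gibbs classifiers*, the *ρ-ensemble* and the *shut-down classifier* are

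$$\mathbf h^{\boldsymbol\xi}(x)=\sigma(z(x,\boldsymbol\xi)),\qquad \boldsymbol\rho(x)=\mathbb E\,\mathbf h^{\boldsymbol\xi}(x),\qquad \mathbf h^{\mathbf 1}(x)=\sigma(z(x,\mathbf 1)).$$

Each $\mathbf h^{\boldsymbol\xi}$, including $\mathbf h^{\mathbf 1}$, is an ordinary multinomial logistic regression on $x$.

The *margin* of a classifier $\mathbf h$ at $(x,y)$ is $h_y(x)-\max_{y'\ne y}h_{y'}(x)$. Its *0-1 risk* on a domain is the probability of a non-positive margin. A domain is *separated* if there are pairwise disjoint compact sets $K_1,\dots,K_C$, some possibly empty, with $x\in K_y$ almost surely.

### 3.1. The Dichotomy

**Definition 3.1** (rigid and flexible pairs). The pair $(C,\xi)$ is *rigid* if $\xi$ is Gaussian, or if $C=2$ and $\xi-1$ is symmetric. Otherwise it is *flexible*.

**Theorem 3.2** (dichotomy for ρ-ensembles).

*(a) Let $(C,\xi)$ be flexible. For every $n$ and all pairwise disjoint compact sets $K_1,\dots,K_C\subset\mathbb R^n$, there is a linear head whose ρ-ensemble has positive margin at $(x,y)$ for every $y$ and every $x\in K_y$.*

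*(b) Let $n=C(C+3)/2+1$ and $\varepsilon>0$. There is a separated domain on $\mathbb R^n$, using only the labels $1$ and $2$, on which the ρ-ensemble of every linear head has 0-1 risk at least $\frac12-\varepsilon$ whenever $(C,\xi)$ is rigid. Every single multinomial logistic regression obeys the same lower bound on this domain.*

On the domain of part (b), a flexible ensemble makes no error, while every one of its members is essentially no better than a constant guess. The next corollary draws the consequence for model misspecification.

**Corollary 3.3** (ideal joint risk). *Let $(C,\xi)$ be flexible, and let a source and a target domain be separated by the same sets. Let $f_1,\dots,f_C$ be any affine functions. There is a linear head whose ρ-ensemble has zero 0-1 risk on both domains and whose shut-down classifier predicts $\arg\max_y f_y(x)$.*

So the decision rule of the shut-down classifier puts no constraint on that of the ensemble.

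Intricate rules necessarily have small margins. Along a line, each $h^{\boldsymbol\xi}_y$ is log-concave and so has total variation at most $2$. Hence $\rho_1-\rho_2$ has total variation at most $4$, and $m$ alternations between the labels $1$ and $2$ force a margin of at most $2/m$ somewhere.

### 3.2. The Power of Bernoulli Ensembles

Let $\Gamma(x,c)$ be a Boolean circuit with input $x\in\{0,1\}^n$ and coins $c\in\{0,1\}^k$. Put

$$\mathrm{gap}_\Gamma(x)=\#\{c:\Gamma(x,c)=1\}-\#\{c:\Gamma(x,c)=0\}.$$

A sequence $f_n:\{0,1\}^n\to\{1,2\}$ is in PP/poly if there are circuits of polynomial size whose gap is positive where $f_n=1$ and negative where $f_n=2$. This is the non-uniform version of the class PP of Gill (1977), and it contains NP. In this subsection, implicit constants depend only on $C$ and $p$.

**Theorem 3.4** (circuit simulation). *Consider Bernoulli dropout with $(C,p)\neq(2,\frac12)$. Let $\Gamma$ have $k\ge0$ coins and $s\ge1$ two-input NAND gates, one of which is the output. There is a linear head of width $8s+4k+2$ whose ρ-ensemble predicts $1$ where $\mathrm{gap}_\Gamma>0$ and $2$ where $\mathrm{gap}_\Gamma<0$, with margin at least $2^{-O(s+k)}$. Only two hidden units depend on $x$.*

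**Theorem 3.5** (exact computational power). *Consider Bernoulli dropout with $(C,p)\neq(2,\frac12)$. A sequence $f_n:\{0,1\}^n\to\{1,2\}$ is computed by ρ-ensembles of linear heads with width $n^{O(1)}$ and margin at least $2^{-n^{O(1)}}$ if and only if it is in PP/poly.*

Theorem 3.5 allows arbitrary real weights. In the excluded case $(C,p)=(2,\frac12)$, ensembles of any width compute only halfspaces, as the proof of Theorem 3.2(b) shows.

### 3.3. The PJS Risk

In this subsection the $l_i$ in (1) may be arbitrary measurable functions, so any backbone is allowed. Following Chu et al. (2022), put

$$\ell(t)=\log\frac2{1+t}+t\log\frac{2t}{1+t},\qquad R_{\mathcal P}(\mathbf h)=\mathbb E_{\mathcal P}\,\ell(h_y(x)).$$

The population DNA objective with diversity weight $\eta$ is

$$J_{\mathcal P}^\eta=\mathbb E_{\boldsymbol\xi}R_{\mathcal P}(\mathbf h^{\boldsymbol\xi})-\eta\,\mathbb E_{\mathcal P}\mathrm{Var}_{\boldsymbol\xi}\sqrt{\ell(h^{\boldsymbol\xi}_y(x))}.$$

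**Definition 3.6** (depth of a noise law). Let

$$\tau=\inf_{d\ge1}\ \inf_{v\in\mathbb R^d}\ \Pr[\langle v,\boldsymbol\xi-\mathbf 1\rangle\le0].$$

This is the halfspace depth of the mean mask, in the worst case over the width.

**Proposition 3.7** (values of the depth). *If $\xi-1$ is symmetric, then $\tau=\frac12$. For Bernoulli dropout at rate $1/m$, with an integer $m\ge2$, we have $\tau=1/m$. In general, $\tau\ge1/(4\max\{3,\mathrm{kurt}(\xi)\})$, where $\mathrm{kurt}(\xi)=\mathbb E(\xi-1)^4/\mathrm{Var}(\xi)^2$.*

**Theorem 3.8** (the cost of shutting dropout down). *For every head, every domain $\mathcal P$ and every $\eta\in[0,1]$,*

$$R_{\mathcal P}(\mathbf h^{\mathbf 1})\le\frac{\log2}{\ell(1-\tau)}\,R_{\mathcal P}(\boldsymbol\rho),\qquad R_{\mathcal P}(\mathbf h^{\mathbf 1})\le\frac{J^\eta_{\mathcal P}}{(1-\eta)\tau+\eta\tau^2}. \tag{2}$$

*Both constants are optimal for every noise law and every $C$.*

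Theorem 3.5 of Chu et al. (2022) concerns domains $\mathcal P,\mathcal Q$ with input densities, deterministic labels and equal supports. It states that $\sqrt{R_{\mathcal Q}(\mathbf h)}\le\sqrt{R_{\mathcal P}(\mathbf h)}+2\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}$ for classifiers with positive outputs. Applying it to $\mathbf h^{\mathbf 1}$ and using (2) with $\eta=1$ gives the following.

**Corollary 3.9** (target risk of the shut-down classifier). *Under these assumptions,*

$$\sqrt{R_{\mathcal Q}(\mathbf h^{\mathbf 1})}\le\frac1\tau\sqrt{J^1_{\mathcal P}}+2\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}.$$

### 3.4. Connection with Existing Theory

(a) *Misspecification.* The shut-down classifier does not depend on the domain. By (2), dropout averaging therefore lowers the ideal joint PJS risk by at most a constant factor. By Theorem 3.2, it can lower the 0-1 risk from almost $\frac12$ to zero. Whether dropout enriches the hypothesis space thus depends on the loss.

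(b) *Unrestricted ensembles.* General mixtures obey no constant bound. Take $M$ points in general position in $\mathbb R^{M-2}$, with equal masses, labelled by their Radon partition. No affine function separates the classes, so every linear classifier has PJS risk at least $\ell(\frac12)/M$. Any $M-1$ of the points can be fitted with arbitrarily high confidence. The uniform mixture of these $M$ fits has limiting risk at most $\ell(1-1/M)=O(M^{-2})$.

(c) *Derandomization.* For the 0-1 loss, a majority vote errs at most twice as often as the Gibbs classifier (Langford & Shawe-Taylor, 2002), and its risk is at most four times the tandem loss (Masegosa et al., 2020). Gilad-Bachrach & Burges (2013) use depth to replace a posterior by one classifier. Theorem 3.8 applies that idea to multiclass softmax outputs and the PJS loss.

(d) *Gaussian approximation.* Bernoulli dropout is often replaced by a Gaussian with the same first two moments (Wang & Manning, 2013). By Theorem 3.2, this replacement destroys the universality of the ensemble.

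## 4. Method

This section gives the two constructions behind the positive results.

**Matching cumulants.** Each class receives its own hidden units, so the logits are independent. We make their first $r-1$ cumulants agree at every input, and we let the $r$-th cumulants differ by prescribed polynomials. When the weights are small, the $r$-th cumulants decide the vote.

Let $\kappa_r$ be the $r$-th cumulant of $\xi$. Put $\mathrm{sig}(t)=1/(1+e^{-t})$ and $\beta_r=\mathrm{sig}^{(r)}(-\log(C-1))$.

> **Algorithm 1.** A linear head for the rule $\arg\max_yF_y$.
>
> **Input:** polynomials $F_1,\dots,F_C$ of degree at most $D$, where $D\geq2$; a compact set $K$; a scale $\delta>0$.
>
> 1. Choose $r\ge D$ with $\kappa_r\beta_r\ne0$.
> 2. Choose affine functions $l_1,\dots,l_M$, positive on $K$, whose $r$-th powers form a basis of the polynomials of degree at most $r$.
> 3. Expand $\lambda\kappa_r\beta_rF_y=\sum_ic_{yi}l_i^r$. Take $\lambda>0$ so small that each polynomial $\prod_{j=1}^r(t-j)-c_{yi}$ has $r$ real roots $\alpha_{yi1},\dots,\alpha_{yir}$.
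>
> **Output:** the logits $z_y=\delta\sum_{i,j}\alpha_{yij}\,l_i(x)\,\xi_{yij}$.

Since the hidden units are positive on $K$, inserting a ReLU would change nothing there.

**Proposition 4.1** (output of Algorithm 1). *If $(C,\xi)$ is flexible, all steps can be carried out. As $\delta\to0$, uniformly on $K$,*

$$\rho_y-\rho_{y'}=\frac{C\lambda\kappa_r^2\beta_r^2}{(C-1)(r-1)!}\,\delta^r\,(F_y-F_{y'})+O(\delta^{r+1}). \tag{3}$$

**Counting ties.** For Bernoulli dropout, absorb $1/p$ into the weights and group the mask bits into pairs $(B_i,B_i')$. The differences $t_i=B_i-B_i'$ are independent and symmetric. Let $S=\sum_ia_i(x)t_i$, where the $a_i$ are affine with integer coefficients. Single out two indices, written $+$ and $-$, whose $a_i$ are constant. For $\Lambda>2$, define

$$\begin{aligned}C=2:&\quad z_1=\Lambda S+\mathrm{sign}(q-p)\,(B_++B_+'-B_--B_-'),\qquad z_2=0;\\ C\ge3:&\quad z_1=-z_2=\Lambda S+t_+-t_-,\qquad z_y=-3-t_+-t_-\ \ (y\ge3).\end{aligned} \tag{4}$$

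These logits have the form (1). For large $\Lambda$, the votes of the masks with $S\neq0$ cancel, and the solutions of $S=0$ decide.

**Proposition 4.2** (output of the tie construction). *Let $(C,p)\ne(2,\frac12)$ and put $\Delta(x)=\mathbb E[\mathbb 1_{\{S=0\}}(t_+^2-t_-^2)]$. There is a constant $c_0=c_0(C,p)>0$ such that, for $x\in\{0,1\}^n$,*

$$|\rho_1-\rho_2-c_0\Delta|\le2Ce^{2-\Lambda},\qquad \max\{\rho_1,\rho_2\}-\rho_y\ge\frac1{2C}\quad(y\ge3).$$

### 4.1. Complexity Analysis

Algorithm 1 has width $Cr\binom{n+r}{r}$. For Bernoulli dropout with rational $p$, one can take $r\le D+1$ (Lemma A.2). The width is then at most $r$ times the number of coefficients of $C$ polynomials of degree $r$.

For fixed rational $p$, the head of Theorem 3.4 has rational weights and is built in polynomial time. Finding the label predicted by the ρ-ensemble of a linear head is therefore PP-hard when $(C,p)\ne(2,\frac12)$. In the remaining case it takes one forward pass.

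## 5. Examples

This paper reports no experiments. The following examples can be checked by hand.

**Exclusive or.** Take $C=3$ and $p=\frac12$, and use (4) with

$$S=t_++2t_-+(x_1-x_2)\,t_1+2(x_1+x_2-1)\,t_2.$$

Only ties with exactly one of $t_+,t_-$ nonzero contribute to $\Delta$. If $x_1\ne x_2$, the nonzero one must be $t_+$, and $\Delta=1/16$. If $x_1=x_2$, it must be $t_-$, and $\Delta=-1/16$. For large $\Lambda$, this ensemble of width eight computes exclusive or. With dropout shut down, its logits are $(0,0,-3)$ at every input.

**The constants for DNA.** Chu et al. (2022) use $\eta=0.1$ and the rates $0.5$ and $0.1$. Table 1 evaluates (2) in these cases.

*Table 1. Worst-case ratios of the PJS risk of the shut-down classifier to three quantities, rounded.*

| Noise | $\tau$ | to $R_{\mathcal P}(\boldsymbol\rho)$ | to $J^1_{\mathcal P}$ | to $J^{0.1}_{\mathcal P}$ |
|---|---|---|---|---|
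| Bernoulli, rate 0.5 | 1/2 | 8.16 | 4 | 2.11 |
| Gaussian | 1/2 | 8.16 | 4 | 2.11 |
| Bernoulli, rate 0.1 | 1/10 | 263.3 | 100 | 10.99 |

## 6. Conclusion and Future Works

Averaging a linear classifier over dropout masks gives a universal classifier, unless the noise is Gaussian or the problem is binary with symmetric noise. For Bernoulli masks, the same averaging simulates circuits with linear overhead. In PJS risk it saves at most a constant factor, which gives DNA's shut-down step a guarantee.

The universality results concern representation. We do not show that training finds these ensembles, and we do not claim that they explain the Bernoulli–Gaussian ablation of Chu et al. Three questions remain open here.

(a) What is the best margin with which a given rule can be realized?

(b) The constants in (2) are optimal for the shut-down classifier. How much smaller are they for the best single classifier?

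(c) Our bounds hold at any fixed weights, including averaged ones. Can the risk at the averaged weights be controlled by the objective along the optimization trajectory?

## A. Proofs for Sections 3 and 4

### A.1. Flexible Pairs

**Lemma A.1.** *If $\xi$ is not Gaussian, infinitely many $\kappa_r$ are nonzero. If $\xi-1$ is not symmetric, infinitely many $\kappa_r$ with odd $r$ are nonzero.*

*Proof.* The function $\psi(t)=\log\mathbb Ee^{t(\xi-1)}$ is real-analytic on $\mathbb R$ and satisfies $0\le\psi(t)\le At^2$. If only finitely many cumulants are nonzero, then $\psi$ is a polynomial. Its degree is at most two, so $\xi$ is Gaussian.

If only finitely many odd cumulants are nonzero, then $\psi(t)-\psi(-t)$ is an odd polynomial bounded by $At^2$ in absolute value. It therefore vanishes, and $\xi-1$ is symmetric. □

**Lemma A.2.** *If $(C,\xi)$ is flexible, then $\kappa_r\beta_r\neq0$ for infinitely many $r$. If moreover $\xi$ is Bernoulli dropout with rational $p$, this holds for all odd $r\ge3$ or for all even $r\geq2$.*

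*Proof.* Put $w=e^{-t}$, so that $d/dt=-w\,d/dw$. Induction gives $\mathrm{sig}^{(r)}(t)=wA_r(w)/(1+w)^{r+1}$ for $r\ge1$, where

$$A_1=1,\qquad A_{r+1}=(rw-1)A_r-w(1+w)A_r'.$$

Up to signs, these are the Eulerian polynomials. By the recursion, $A_r$ has integer coefficients, is monic of degree $r-1$, and has constant term $\pm1$. Its only possible positive rational root is therefore $w=1$. Taking $w=C-1$ shows that every $\beta_r$ is nonzero when $C\ge3$.

At $w=1$, use $\mathrm{sig}(t)=(1+\tanh(t/2))/2$. The odd Taylor coefficients of $\tanh$ agree up to sign with those of $\tan$, which are positive because $\tan'=1+\tan^2$. So $\mathrm{sig}^{(r)}(0)\ne0$ for odd $r$. The first claim now follows from Lemma A.1.

For Bernoulli dropout, $\kappa_r=p^{-r}\mathrm{sig}^{(r-1)}(-\log(q/p))$. If $p\ne\frac12$ is rational, every $\kappa_r$ is nonzero, and all odd $r$ work. If $p=\frac12$, then $C\ge3$, and all even $r$ work. □

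*Proof of Proposition 4.1.* Step 1 is possible by Lemma A.2.

For Step 2, the affine functions that are positive on $K$ form a nonempty open set. Suppose that a linear functional on the polynomials of degree at most $r$ annihilates $l^r$ for every $l$ in this set. Its value on $l^r$ is a polynomial in the coefficients of $l$, and this polynomial vanishes identically. By the multinomial theorem, the functional annihilates every monomial. So these powers span the space.

Step 3 is possible because simple real roots persist under small real perturbations.

By Newton's identities, the first $r-1$ power sums of the roots of a monic polynomial of degree $r$ do not involve its constant term. Lowering the constant term by $c$ raises the $r$-th power sum by $rc$. With $\pi_m=\sum_{j=1}^rj^m$, this gives

$$\sum_j\alpha_{yij}^m=\pi_m\quad(1\le m<r),\qquad\sum_j\alpha_{yij}^r=\pi_r+rc_{yi}.$$

Write $z=\delta Y$. The coordinates of $Y$ are independent, and the $m$-th cumulant of $Y_y$ is $\kappa_m\sum_il_i(x)^m\sum_j\alpha_{yij}^m$. So the moments of $Y_y$ of order below $r$ do not depend on $y$, and

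$$\mathbb EY_y^r-\mathbb EY_{y'}^r=r\lambda\kappa_r^2\beta_r(F_y-F_{y'}). \tag{5}$$

Fix $y\neq y'$ and let $G=\sigma_y-\sigma_{y'}$. Let $\tilde Y$ be $Y$ with the coordinates $y$ and $y'$ exchanged. This exchange changes the sign of $G$, so

$$2(\rho_y-\rho_{y'})=\mathbb EG(\delta Y)-\mathbb EG(\delta\tilde Y).$$

Expand $G$ to order $r$ at the origin. The derivatives of the softmax of each fixed order are bounded, and $\mathbb E\|Y\|^{r+1}$ is bounded on $K$. The remainder is thus uniformly $O(\delta^{r+1})$. By independence, all monomials of degree at most $r$ have the same expectation under $Y$ and $\tilde Y$, except for the pure $r$-th powers of the two exchanged coordinates. Hence

$$2(\rho_y-\rho_{y'})=\frac{\delta^r}{r!}\big(\partial_y^rG(0)-\partial_{y'}^rG(0)\big)\big(\mathbb EY_y^r-\mathbb EY_{y'}^r\big)+O(\delta^{r+1}).$$

At the point $te_y$, we have $\sigma_y=\mathrm{sig}(t-\log(C-1))$ and $\sigma_{y'}=(1-\sigma_y)/(C-1)$. Therefore $\partial_y^rG(0)=C\beta_r/(C-1)$, and $\partial_{y'}^rG(0)$ is its negative. Substituting (5) gives (3). □

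*Proof of Theorem 3.2(a).* The indicator of $K_y$ is continuous on $K=\bigcup_yK_y$. By the Weierstrass theorem, some polynomial $F_y$ approximates it within $1/4$ on $K$. Then $F_y-F_{y'}\ge1/2$ on $K_y$ for every $y'\ne y$. Apply Proposition 4.1 with $\delta$ small. □

*Proof of Corollary 3.3.* Start from the head just constructed. Since $r\ge2$, the first power sums agree across classes, so $z_y(x,\mathbf 1)$ does not depend on $y$. Add one unit for each class, contributing $\gamma\xi_y'f_y(x)$ to $z_y$, where $\xi'_y$ is fresh noise. For every $\gamma>0$, the shut-down classifier predicts $\arg\max_yf_y$. The ensemble changes by $O(\gamma)$ uniformly on $K$, so its margins stay positive for small $\gamma$. □

### A.2. Rigid Pairs

**Lemma A.3.** *Let $N\ge1$, $\Omega=(0,1)^{N+1}$, $\Phi(x)=\sum_ie^{x_i}$ and $f_m=\mathrm{sign}\sin(m\Phi)$. Let $\mathcal G$ consist of all functions $\Psi(u_1,\dots,u_N)$, where the $u_i$ are polynomials of degree at most two and $\Psi$ is Borel with $|\Psi|\le1$. Then*

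$$\lim_{m\to\infty}\ \sup_{g\in\mathcal G}\Big|\int_\Omega gf_m\,dx\Big|=0.$$

*Proof.* We first attach to each $g\in\mathcal G$ a nonzero polynomial vector field $V$ of degree at most $N$ such that

$$\int g\;V\cdot\nabla\varphi\,dx=0\quad\text{for every compactly supported Lipschitz }\varphi. \tag{6}$$

Regard the $\nabla u_i$ as vectors over the field of rational functions. Take a maximal subfamily of the $u_i$ with independent gradients. Extend it by coordinate functions to $v_1,\dots,v_N$ with independent gradients, and define $V$ by

$$V\cdot a=\det(a,\nabla v_1,\dots,\nabla v_N).$$

Then $V$ is nonzero, has degree at most $N$, and is orthogonal to every $\nabla u_i$. Also $\operatorname{div}V=0$, since the mixed second derivatives cancel in pairs (the Piola identity).

For smooth $\Psi$ we get $\operatorname{div}(\Psi(u)V)=0$, and (6) follows by integration by parts. Thus the image under $u$ of the finite signed measure $V\cdot\nabla\varphi\,dx$ annihilates all smooth functions. This image measure is zero, which gives (6) for Borel $\Psi$. We normalize the coefficient vector of $V$ to length one.

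Now suppose that $|\int_\Omega g_jf_{m_j}|\ge\varepsilon>0$ for some $g_j\in\mathcal G$ and $m_j\to\infty$. Along a subsequence, the coefficients of the associated fields $V^{(j)}$ converge to those of a nonzero field $V$. The function $V\cdot\nabla\Phi=\sum_iV_i(x)e^{x_i}$ is real-analytic. It is not identically zero, because the $e^{x_i}$ are linearly independent over the polynomials. So its zero set is null.

Choose a smooth $\chi:\Omega\to[0,1]$, with compact support disjoint from this zero set, such that $\int_\Omega(1-\chi)<\varepsilon/2$. For large $j$, the functions $\chi_j=\chi/(V^{(j)}\cdot\nabla\Phi)$ are uniformly bounded in $C^1$. Let $T(t)=\int_0^t\mathrm{sign}\sin a\,da$, so that $0\le T\le\pi$. Put $\varphi_j=\chi_jT(m_j\Phi)/m_j$. Almost everywhere,

$$V^{(j)}\cdot\nabla\varphi_j=\chi f_{m_j}+O(1/m_j).$$

By (6), $\int g_j\chi f_{m_j}\to0$. Hence $\limsup_j|\int_\Omega g_jf_{m_j}|\le\varepsilon/2$, a contradiction. □

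*Proof of Theorem 3.2(b).* Put $N=C(C+3)/2$. In each case, the decision is a Borel function of at most $N$ polynomials of degree at most two.

- If $\xi$ is Gaussian, then $z(x,\boldsymbol\xi)$ is a Gaussian vector. Its $C$ means are affine in $x$, and its $C(C+1)/2$ covariances are quadratic. These numbers determine $\boldsymbol\rho(x)$ continuously.
- If $C=2$ and $\xi-1$ is symmetric, then $z_1-z_2=\mu(x)+\zeta_x$, with $\mu$ affine and $\zeta_x$ symmetric. The function $a\mapsto\mathbb E\tanh((a+\zeta_x)/2)$ is strictly increasing and vanishes at zero. So $\rho_1-\rho_2$ has the sign of $\mu(x)$.
- A single multinomial logistic regression depends on $C$ affine functions.

Fix $m$ such that the supremum in Lemma A.3 is at most $\varepsilon$. Choose compact sets $K_1\subset\Omega\cap\{f_m=1\}$ and $K_2\subset\Omega\cap\{f_m=-1\}$ of total volume at least $1-\varepsilon/2$. Let $x$ be uniform on their union, with label $y$ on $K_y$.

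Given one of the classifiers above, let $g=1$ where its margin for the label $1$ is positive, and let $g=-1$ elsewhere. Then $g\in\mathcal G$. The set $\{g\ne f_m\}\cap\Omega$ has volume $\frac12(1-\int_\Omega gf_m)\ge\frac12-\frac\varepsilon2$. Its intersection with $K_1\cup K_2$ has volume at least $\frac12-\varepsilon$, and the classifier errs everywhere on that intersection. □

### A.3. Circuits

*Proof of Proposition 4.2.* If $S\ne0$, then $z_1$ has the sign of $S$ and $|z_1|\ge\Lambda-2$. Hence $|\sigma_1-\sigma_2-\mathrm{sign}\,S|\le2Ce^{2-\Lambda}$. Since $S$ is symmetric, $\mathbb E\,\mathrm{sign}\,S=0$. For the first inequality, it remains to show that

$$\mathbb E[\mathbb 1_{\{S=0\}}(\sigma_1-\sigma_2)]=c_0\Delta. \tag{7}$$

*Case $C=2$.* Here $\sigma_1-\sigma_2=\tanh(z_1/2)$. Condition on all the differences $t_i$, and suppose that $S=0$. The sums $B_i+B_i'$ are conditionally independent. Such a sum equals $1$ if $t_i\ne0$. If $t_i=0$, it equals $0$ or $2$, with probabilities proportional to $q^2$ and $p^2$.

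If $t_+^2=t_-^2$, then $z_1$ is conditionally symmetric, and $\tanh(z_1/2)$ has conditional mean zero. If $t_+\ne0=t_-$, then, since $q^2-p^2=q-p$, the conditional mean is

$$c_0=\tanh(1/2)\,\frac{|q-p|}{p^2+q^2}>0.$$

If $t_-\neq0=t_+$, it is $-c_0$. This proves (7).

*Case $C\ge3$.* On $\{S=0\}$, the difference $\sigma_1-\sigma_2$ equals

$$H(t_+,t_-)=\frac{2\sinh(t_+-t_-)}{2\cosh(t_+-t_-)+(C-2)e^{-3-t_+-t_-}}.$$

Negating all the $t_i$ preserves their law and the event $\{S=0\}$. We may therefore replace $H$ by its even part. The even part vanishes when $t_+=\pm t_-$. It equals $c_0$ at $(\pm1,0)$ and $-c_0$ at $(0,\pm1)$, where

$$c_0=\frac{\sinh1}{2\cosh1+(C-2)e^{-4}}-\frac{\sinh1}{2\cosh1+(C-2)e^{-2}}>0.$$

So it equals $c_0(t_+^2-t_-^2)$, which proves (7).

For $y\ge3$, we have $e^{z_y}\le e^{-1}$ and $e^{z_1}+e^{z_2}\ge2$. Hence $\rho_y\le e^{-1}\max\{\rho_1,\rho_2\}$. This maximum is then the largest coordinate of $\boldsymbol\rho$, so it is at least $1/C$. The second inequality follows. □

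*Proof of Theorem 3.4.* Let $I$ contain one index for each coin and two indices $g,g^\circ$ for each gate $g$. Thus $|I|=k+2s$. Introduce a difference $t_0$, and two differences $t_v,t_{\bar v}$ for each $v\in I$. This takes $2(1+2|I|)=8s+4k+2$ hidden units. Consider the equations

$$t_v+t_{\bar v}-t_0=0\quad(v\in I),\qquad U_g+U_g'+2t_g-t_{g^\circ}-2t_0=0\quad(g\text{ a gate}). \tag{8}$$

Here $U_g$ and $U_g'$ represent the inputs of $g$. A coin or gate $v$ is represented by $t_v$, and an input bit $x_i$ by $x_it_0$.

List the left sides as $E_0,E_1,\dots$, and put $S=\sum_j8^jE_j$. Each $E_j$ is an integer with $|E_j|\le7$. If $S=0$, a first nonzero $E_j$ would have to be divisible by $8$. So $S=0$ exactly when (8) holds. In $S$, the coefficient of $t_0$ is affine in $x$, and all other coefficients are constant. Use (4) with $t_+=t_o$ and $t_-=t_{\bar o}$, where $o$ is the output gate.

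We compute $\Delta$ by sorting the solutions of (8) according to $t_0$.

- If $t_0=0$, then $t_+=-t_-$. These solutions contribute nothing.
- If $t_0=1$, each pair $(t_v,t_{\bar v})$ is $(0,1)$ or $(1,0)$. When $U_g+U_g'$ is $0$, $1$ or $2$, the gate equation forces $(t_g,t_{g^\circ})$ to be $(1,0)$, $(1,1)$ or $(0,0)$, respectively. So $t_g$ is the NAND of its inputs. There is exactly one solution for each coin string $c$, and it has $t_+^2-t_-^2=2\Gamma(x,c)-1$.
- The solutions with $t_0=-1$ are the negatives of those with $t_0=1$.

Every solution with $t_0\ne0$ has $|I|+1$ nonzero entries and $|I|$ zero entries. Therefore

$$\Delta(x)=2(pq)^{|I|+1}(p^2+q^2)^{|I|}\,\mathrm{gap}_\Gamma(x).$$

Choose an integer $\Lambda=O(s+k)$, with $\Lambda>2$, such that $2Ce^{2-\Lambda}\le c_0(pq)^{|I|+1}(p^2+q^2)^{|I|}$. Proposition 4.2 gives the stated predictions and margin. □

*Proof of Theorem 3.5.* Theorem 3.4 gives the "if" direction. For the converse, take a head of polynomial width $d$ with margin at least $2^{-m}$, where $m$ is polynomial in $n$. Put $\gamma=2^{-m-m_0}$ for a large constant $m_0$, and put $L=\lceil\log(C/\gamma)\rceil$.

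Each logit is a linear combination of the monomials $1$, $B_i$ and $B_ix_j$, which take values in $\{0,1\}$. Treat its coefficients as unknowns. Cover $\mathbb R$ by $(-\infty,-L]$, $[L,\infty)$ and the closed grid intervals of length $\gamma$ between them. For every input, mask and pair of labels, record an interval that contains $z_{y'}-z_y$.

These records form a feasible system of linear inequalities in polynomially many unknowns, and each inequality has polynomial bit size. A nonempty rational polyhedron contains a point whose bit size is polynomial in the dimension and in the largest size of one defining inequality (Schrijver, 1986, Chapter 10). The number of inequalities does not matter. Replace the coefficients by such a point.

This changes each $\sigma_y=1/\sum_{y'}e^{z_{y'}-z_y}$ by $O(\gamma)$. Indeed, if one of the differences was recorded in $[L,\infty)$, both the old and the new value are at most $e^{-L}$. Otherwise, each term of the denominator changes by a factor of at most $e^\gamma$ or stays at most $e^{-L}$, and both denominators are at least one.

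A circuit of polynomial size with fair coins can now do the following. It samples the mask, using a dyadic approximation of $p$ within $\gamma/d$. It computes the new value of $\sigma_1-\sigma_2$ within $\gamma$, obtaining a dyadic number $a\in[-1,1]$. It accepts with probability $(1+a)/2$.

Its acceptance probability is $(1+\rho_1-\rho_2)/2+O(\gamma)$. For large $m_0$, this exceeds $\frac12$ where $f_n=1$ and is below $\frac12$ where $f_n=2$. □

### A.4. The PJS Risk

*Proof of Proposition 3.7.* Let $X=\langle v,\boldsymbol\xi-\mathbf 1\rangle$ with $v\neq0$. The central limit theorem, applied with $v=\mathbf 1$, gives $\tau\le\frac12$. If $\xi-1$ is symmetric, then $\Pr[X\le0]\ge\frac12$.

For rate $1/m$ we use a random partition, as in work on nonnegative subset sums (Manickam & Singhi, 1988). Assign each unit independently and uniformly to one of $m$ groups, and let the $j$-th mask drop group $j$. Each of these masks has the dropout law, and the average of the $m$ rescaled masks is exactly $\mathbf 1$. At least one of them therefore has $X\le0$, so $\tau\ge1/m$. The choice $d=1$, $v=1$ gives equality.

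In general, expanding the fourth power gives $\mathbb EX^4\le k_4(\mathbb EX^2)^2$ with $k_4=\max\{3,\mathrm{kurt}(\xi)\}$. Hölder's inequality gives

$$(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4\ge\mathbb EX^2/k_4.$$

Since $\mathbb EX=0$, the Cauchy–Schwarz inequality gives $\frac12\mathbb E|X|\le(\mathbb EX^2\cdot\Pr[X<0])^{1/2}$. Together these give $\Pr[X<0]\ge1/(4k_4)$. □

*Proof of Theorem 3.8.* Fix $(x,y)$ and put $u=1-h_y^{\mathbf 1}(x)\in(0,1)$. The map $\boldsymbol\xi\mapsto\log h_y^{\boldsymbol\xi}(x)$ is concave. If $v$ is its gradient at $\mathbf 1$, then

$$\log h_y^{\boldsymbol\xi}(x)\le\log h_y^{\mathbf 1}(x)+\langle v,\boldsymbol\xi-\mathbf 1\rangle.$$

By the definition of $\tau$,

$$\Pr[\,1-h_y^{\boldsymbol\xi}(x)\ge u\,]\ge\tau. \tag{9}$$

Let $L(u)=\ell(1-u)$. Then $L(0)=L'(0)=0$, $L(1)=\log2$, and

$$L''(u)=\frac1{1-u}-\frac1{2-u}=\sum_{j\ge0}(1-2^{-j-1})u^j.$$

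So $L$ is a power series with nonnegative coefficients. It is therefore increasing, and $a\mapsto\log L(e^a)$ is convex. The latter implies that $L(u)/L(\tau u)$ is nondecreasing on $(0,1]$. By (9), $1-\rho_y(x)\ge\tau u$. Hence

$$L(u)\le\frac{L(1)}{L(\tau)}L(\tau u)\le\frac{\log2}{\ell(1-\tau)}\,\ell(\rho_y(x)).$$

Write $\ell^{\boldsymbol\xi}=\ell(h_y^{\boldsymbol\xi}(x))$. By (9) again, the integrand of $J^\eta_{\mathcal P}$ satisfies

$$(1-\eta)\,\mathbb E\ell^{\boldsymbol\xi}+\eta\big(\mathbb E\sqrt{\ell^{\boldsymbol\xi}}\big)^2\ge\big((1-\eta)\tau+\eta\tau^2\big)L(u).$$

Integrating both inequalities over $\mathcal P$ proves (2).

For optimality, let $\varepsilon>0$. By the definition of $\tau$ and the right continuity of distribution functions, there are $v$ and $a>0$ such that $X=\langle v,\boldsymbol\xi-\mathbf 1\rangle$ has no atom at $a$ and

$$\tau':=\Pr[X\le a]\in[\tau,\tau+\varepsilon).$$

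Take a domain on which the label is always $1$. Use constant hidden units, with $z_1=\Lambda(X-a)$ and $z_y=0$ for $y\ge2$. As $\Lambda\to\infty$,

$$R_{\mathcal P}(\mathbf h^{\mathbf 1})\to\log2,\qquad R_{\mathcal P}(\boldsymbol\rho)\to\ell(1-\tau'),\qquad J^\eta_{\mathcal P}\to\big((1-\eta)\tau'+\eta\tau'^2\big)\log2.$$

Letting $\varepsilon\to0$ shows that neither constant can be lowered. □
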